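\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\sm}{\mathrm{sm}}
\newcommand{\lo}{\underline{a}}
\newcommand{\hi}{\overline{a}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Capacity Law for the Number of Updates\\ in DP Query Release}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private Multiplicative Weights (PMW) answers exponentially many queries under differential privacy (DP) while rarely rewriting its hypothesis, and variance-adaptive versions rewrite it more rarely still. These update bounds describe particular algorithms. This paper determines how many updates privacy itself requires. We consider every mechanism that changes a store of unlimited size at most $C$ times and freely rewrites a register of $S$ bits, with unlimited computation and access to the database. Suppose that the database size $n$ is between polylogarithmic and subpolynomial in the universe size $|\calX|$, and that the number of queries is superquadratic in $n$. We prove that the smallest possible $C$ is $\log(|\calX|/(S+2))/\Gamma$, up to $o(\log|\calX|)$. Here $\Gamma$ is the least Shannon capacity of a binary-input channel whose two output distributions admit no common accurate answer. The lower bound is unconditional, and a pure-DP variant of PMW attains it. For a known variance bound, the extremal channel is the binary symmetric channel. For error proportional to an unknown standard deviation, it is the Z-channel, and at high accuracy this adaptivity multiplies the number of updates by $e/2$.
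\end{abstract}

\section{Introduction}

A hospital that opens its records to statistical queries must answer a long stream of them under a single privacy budget. Adding independent noise to each answer supports about $n^2$ queries on $n$ records~\cite{dwork2014}. Private Multiplicative Weights (PMW)~\cite{hardt2010} supports exponentially many. It does so by carrying state: it keeps a hypothesis over the data universe $\calX$ and rewrites it whenever a query exposes an error.

The number of these updates governs both the privacy cost of PMW and the cost of maintaining its state. Benstaali, Louafi, and Bessah~\cite{benstaali2026} take the minimization of this number as their design objective. For accuracy $\alpha$ and an initial divergence of at most $H_0$, their variance-dependent step needs $O(H_0/\alpha^2)$ updates in general and $O(H_0/\alpha)$ under a Bernstein-type condition.

However, such bounds concern one architecture. A private mechanism need not keep a hypothesis. It could consult the database in every round, correlate its noise through a secret key, maintain counters, and archive a few well-chosen queries. Dwork, Naor, and Vadhan~\cite{dwork2012} proved that some state is necessary. Their result leaves open whether a handful of state changes could suffice, and whether the dependence on variance reflects privacy or only multiplicative weights.

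To close this gap, we count the state changes of an arbitrary mechanism. We also give the mechanism $S$ bits that it may rewrite without charge. Beyond the quadratic limit, the optimal number $C^*$ of changes satisfies
\begin{equation}
\label{eq:law}
\Gamma\, C^*+\log(S+2)=(1+o(1))\log|\calX|
\end{equation}
for $S\leq|\calX|$, where $\Gamma$ is a channel capacity that depends only on the required accuracy.

The main contributions are as follows:
\begin{enumerate}
\item We prove the lower bound in~\eqref{eq:law} for all $(\varepsilon,\delta)$-DP mechanisms. It uses no computational assumption, and only $O(n^2)$ non-adaptive queries.
\item We give a pure-DP mechanism, PMW-Capacity, that attains~\eqref{eq:law} along the whole trade-off between $C$ and $S$, against adaptive analysts.
\item We compute $\Gamma$ in closed form for additive error, for queries of bounded variance, and for error proportional to the standard deviation of each query.
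\item We deduce an all-or-nothing transition. Slightly below $(\varepsilon n\alpha)^2$ queries no state is needed. A constant factor above it, the full number of updates is needed.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:problem} states the model and the main theorems. Section~\ref{sec:framework} presents the mechanism, whose privacy and potential are analyzed in Sections~\ref{sec:privacy} and~\ref{sec:potential}. Section~\ref{sec:converse} proves the lower bound. Section~\ref{sec:rates} derives the values of $\Gamma$, and Section~\ref{sec:tradeoff} assembles the trade-off. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the results and conclude.

\section{Related Work}
\label{sec:related}

This section covers upper bounds on updates, lower bounds on state, and the origins of our tools.

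\subsection{Hypothesis-based private release}

The median mechanism~\cite{roth2010} and PMW~\cite{hardt2010} combine sparse screening with a learner that makes few mistakes. Gupta, Roth, and Ullman~\cite{gupta2012} showed that any such learner yields a private mechanism. Updates by entropy projection~\cite{csiszar1975} are used in~\cite{liu2021}, and variance-dependent steps in~\cite{benstaali2026}. Errors that scale with the standard deviation or with the answer are obtained in~\cite{feldman2017} and~\cite{ghazi2025}. These works do not bound the updates of a general mechanism from below.

\subsection{State and memory under privacy}

The closest earlier result is the exponential gap between stateless and stateful mechanisms in~\cite{dwork2012}. Cohen et al.~\cite{cohen2026} extend it to mechanisms that approximately forget a prefix of their queries. Ullman~\cite{ullman2013} shows that answering $n^{2+o(1)}$ queries is computationally hard if one-way functions exist. Space lower bounds are given by Dinur et al.~\cite{dinur2023} under cryptographic assumptions, and by Epasto, Lyu, and Manurangsi~\cite{epasto2026} unconditionally. The latter work also combines fingerprinting with a hidden set of users. In both, the memory must summarize the data, whereas our mechanisms read the database for free.

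\subsection{Information-theoretic tools}

The correlation argument in our lower bound is fingerprinting~\cite{bun2014,dwork2015}. Hiding one biased row among many is the hide-and-seek problem of Shamir~\cite{shamir2014}. Our hiding lemma uses a level-one inequality~\cite{odonnell2014} and the truncation behind the sample-size threshold for importance sampling~\cite{chatterjee2018}. Its new feature is that the algorithm may retain adaptively selected columns in full, at an exact price per column. Reducing estimation to a hardest pair follows Donoho and Liu~\cite{donoho1991}. The reduction to two-point distributions follows Nishiyama and Sason~\cite{nishiyama2020}.

\subsection{Synthesis of Existing Approaches}

Earlier upper bounds are quantitative but tied to an architecture. Earlier lower bounds on state are general but do not count its changes. To our knowledge, no lower bound of growing order was known for the updates of an arbitrary mechanism. Table~\ref{tab:comparison} summarizes the comparison.

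\begin{table}[t]
\caption{Update bounds for additive error $\alpha$, with $d=\log|\calX|$ and no register.}
\label{tab:comparison}
\centering
\begin{tabular}{lll}
\toprule
\textbf{Source} & \textbf{Applies to} & \textbf{Updates}\\
\midrule
\cite{hardt2010,benstaali2026} & PMW variants & $O(d/\alpha^2)$\\
\cite{dwork2012} & all mechanisms & at least one\\
\textbf{This paper} & all mechanisms & $(1+o(1))\,d/\psi(2\alpha)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Notations}
\label{sec:prelim}

Logarithms are natural. A database $D\in\calX^n$ has empirical distribution $p$. Two databases are adjacent if they differ in one record.

\begin{definition}[Value distribution]
Fix a finite set $\Sigma\subset[0,1]$ with $|\Sigma|\geq2$. A query is a map $q:\calX\to\Sigma$. For a distribution $h$ on $\calX$, let $q_\#h$ be the law of $q(x)$ when $x\sim h$. The value distribution of $q$ is $q_\#p$. We write $m(P)$ and $\sigma(P)$ for the mean and standard deviation of a distribution $P$.
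\end{definition}

\begin{definition}[Differential privacy]
An interactive mechanism is $(\varepsilon,\delta)$-DP if, for every analyst, all adjacent $D,D'$, and every set $E$ of transcripts, $\Pr_D[E]\leq e^\varepsilon\Pr_{D'}[E]+\delta$.
\end{definition}

\begin{proposition}[Sparse Vector Technique {\cite[Sec.~3.6]{dwork2014}}]
\label{prop:svt}
Let $g_1,g_2,\ldots$ be adaptively chosen statistics of sensitivity $\Delta$. Report whether $g_t(D)+\zeta'_t\geq T+\zeta_j$, where $j$ counts the earlier positive reports, and stop after $C$ positive reports. With independent $\zeta_j\sim\Lap(2C\Delta/\varepsilon')$ and $\zeta'_t\sim\Lap(4C\Delta/\varepsilon')$, the reports are $(\varepsilon',0)$-DP.
\end{proposition}

For distributions $P_0,P_1$, put $P_\theta=(1-\theta)P_0+\theta P_1$ and
$$
I(\theta)=(1-\theta)\KL(P_0\Vert P_\theta)+\theta\,\KL(P_1\Vert P_\theta).
$$
The capacity $\Capa(P_0,P_1)=\max_{\theta\in[0,1]} I(\theta)$ is continuous in the pair and at most $\log2$.

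\begin{proposition}[Capacity as a radius {\cite[Thm.~13.1.1]{cover2006}}]
\label{prop:radius}
$\Capa(P_0,P_1)=\min_\mu\max_{i}\KL(P_i\Vert\mu)$.
\end{proposition}

For $u\in[-1,1]$, define the even convex function
$$
\psi(u)=\tfrac12\big[(1+u)\log(1+u)+(1-u)\log(1-u)\big].
$$
It is the capacity of the pair $\Ber((1\pm u)/2)$. It satisfies $\psi(u)\geq u^2/2$, and $\psi(u)\sim u^2/2$ as $u\to0$.

\begin{proposition}[Bernstein bounds {\cite[Thms.~2.10, 2.3]{boucheron2013}}]
\label{prop:bernstein}
Let $V$ be a sum of centered variables, each at most $G$ in absolute value, whose variances sum to at most $w$. If they are independent, then $\Pr[V>\sqrt{2w\ell}+G\ell/3]\leq e^{-\ell}$. If $r$ is even and they are $r$-wise independent, then
$$
(\E V^r)^{1/r}\leq2\big(\sqrt{wr}+Gr\big).
$$
\end{proposition}

The moment bound is usually stated under full independence. It extends because $\E V^r$ depends only on the $r$-wise marginals.

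\section{Problem Statement}
\label{sec:problem}

An analyst submits queries $q_1,\ldots,q_k$ and receives each answer $\widehat a_t$ before the next round. We first specify which answers are acceptable.

\begin{definition}[Requirement and rate]
A requirement $\calR$ assigns to each distribution $P$ on $\Sigma$ a nonempty compact interval $[\lo(P),\hi(P)]$, with $\lo$ lower and $\hi$ upper semicontinuous. An answer to $q$ is valid if it lies in the interval of $q_\#p$. A pair $(P_0,P_1)$ conflicts if $\hi(P_0)<\lo(P_1)$. The rate of $\calR$ is
$$
\Gamma(\calR)=\inf\{\Capa(P_0,P_1):(P_0,P_1)\text{ conflicts}\}.
$$
\end{definition}

For $0<\alpha<1/2$ and $v,\lambda>0$, we single out three requirements:
\begin{itemize}
\item $\calR_\alpha$ asks that $|\widehat a-m(P)|\leq\alpha$.
\item $\calR_{v,\alpha}$ asks the same when $\sigma(P)^2<v$, and accepts all of $[-1,2]$ otherwise.
\item $\calR^{\rm ad}_\lambda$ asks that $|\widehat a-m(P)|\leq\lambda\sigma(P)$. It is fully variance-adaptive, since no bound on $\sigma(P)$ is supplied.
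\end{itemize}

\begin{definition}[$(C,S)$-mechanism]
The mechanism draws a secret random tape $\omega$ of unlimited length. It holds a store $W_t$ of unlimited size and a register $M_t\in\{0,1\}^S$, initialized from $(D,\omega)$. In round $t$ it computes
$$
(\widehat a_t,W_t,M_t)=F_t(D,\omega,W_{t-1},M_{t-1},q_t),
$$
where $F_t$ is an arbitrary measurable map. Round $t$ is an update if $W_t\neq W_{t-1}$. Every execution has at most $C$ updates.
\end{definition}

Neither $W_t$ nor $M_t$ has to be private. PMW and its variant in~\cite{benstaali2026} are $(C,0)$-mechanisms: the store holds the hypothesis and the update counter, and the noise is read from the tape.

A mechanism is \emph{weakly accurate} if, for every database, every fixed query sequence, and every $t$, the answer $\widehat a_t$ is valid with probability at least $2/3$. It is \emph{strongly accurate} if, for every database and adaptive analyst, all answers are valid together with probability at least $2/3$. Let $C^*$ be the least $C$ for which an accurate $(\varepsilon,\delta)$-DP $(C,S)$-mechanism exists.

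\begin{theorem}[Capacity law]
\label{thm:main}
Fix $\Sigma$, $\varepsilon\in(0,1]$, and a requirement with rate $0<\Gamma<\infty$. Let $|\calX|\to\infty$, with
$$
\log n=o(\log|\calX|),\qquad \log|\calX|\log k\log n=o(n),
$$
$n^2=o(k)$, $0\leq\delta=o(1/n)$, and $\log(S+2)/\log|\calX|\to\gamma\in[0,1]$. Then, under either notion of accuracy,
$$
C^*=(1-\gamma+o(1))\,\frac{\log|\calX|}{\Gamma}.
$$
\end{theorem}

For example, $n=\lceil\log^2|\calX|\rceil$ and $k=n^3$ meet the conditions.

\begin{theorem}[Variance-dependent rates]
\label{thm:rates}
\begin{enumerate}
\item[(a)] If $0,1\in\Sigma$, then $\Gamma(\calR_\alpha)=\psi(2\alpha)$.
\item[(b)] Let $s=\sqrt{v+\alpha^2}$. Then $\Gamma(\calR_{v,\alpha})\geq\psi(\alpha/s)$, with equality if $\Sigma$ contains two points at distance $2s$.
\item[(c)] Let $z=\lambda^2/(1+\lambda^2)$. For every $\Sigma$,
$$
\Gamma(\calR^{\rm ad}_\lambda)=\log\big(1+z(1-z)^{(1-z)/z}\big).
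$$
\end{enumerate}
\end{theorem}

\section{Proposed PMW-Capacity Framework}
\label{sec:framework}

The mechanism keeps the screening, measurement, and update stages of PMW. It differs in what it predicts and in what it tests. Let $\varepsilon\leq1$, fix a slack $\eta\in(0,1/2]$ and a failure probability $\beta\in(0,1)$, and set
$$
\kappa=\frac{\eta\Gamma}{6},\qquad \rho=\frac{\kappa}{3|\Sigma|}.
$$

\subsection{Prediction from a divergence ball}

For a distribution $\mu$ on $\Sigma$, define
$$
A(\mu)=\sup\{\lo(P):\KL(P\Vert\mu)<\Gamma\}.
$$

\begin{lemma}[Common answer]
\label{lem:common}
If $\KL(P\Vert\mu)<\Gamma$, then $A(\mu)$ is valid for $P$.
\end{lemma}

\begin{proof}
Clearly $A(\mu)\geq\lo(P)$. If also $\KL(P'\Vert\mu)<\Gamma$, then $\Capa(P,P')<\Gamma$ by Proposition~\ref{prop:radius}. The pair does not conflict, so $\lo(P')\leq\hi(P)$. Taking the supremum over $P'$ gives $A(\mu)\leq\hi(P)$.
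\end{proof}

For $w\in[0,1]^\Sigma$, let $\sm(w)$ be the distribution proportional to $w(y)+2\rho$.

\begin{lemma}[Smoothing]
\label{lem:smooth}
Every entry of $\sm(w)$ is at least $\rho/|\Sigma|$. If $P$ is a distribution with $\|w-P\|_\infty\leq\rho$, then $P\leq e^\kappa\sm(w)$ entrywise.
\end{lemma}

\begin{proof}
The normalizer is always at most $2|\Sigma|$. In the second case it is at most $1+3\rho|\Sigma|\leq e^\kappa$, and $w+2\rho\geq P$.
\end{proof}

\subsection{Blocks and the register}

Partition $\calX$ into $B$ nonempty blocks of size at most $\lceil|\calX|/B\rceil$, and let $p(b)$ be the empirical mass of block $b$. The store holds one distribution $h_b$ on each block. Initially each $h_b$ is uniform, and we put $H=\log\lceil|\calX|/B\rceil$. When $B=1$, we may instead start from any public prior $h^0$ of full support, and let $H$ be a public bound on $\KL(p\Vert h^0)$.

In round $t$ the mechanism needs an estimate $w_t$ of
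$$
\bar\mu_t=\sum_b p(b)\,(q_t)_\#h_b .
$$
If $B=1$, this vector is public and we take $w_t=\bar\mu_t$.

If $B\geq2$, each entry $\bar\mu_t(y)$ is the mean of the query $b\mapsto((q_t)_\#h_b)(y)$ on the database of block labels. We round this query to the nearest multiple of $1/\lceil1/\rho\rceil$ and submit it to an \emph{inner instance} of PMW-Capacity, whose answer is clipped to $[0,1]$. The inner instance has one block and a universe of size $B$. It uses requirement $\calR_{\rho/2}$, horizon $k|\Sigma|$, budget $\varepsilon/3$, slack $1/2$, and failure probability $\beta/2$. Its entire state is kept in the register. When its answers are valid, $\|w_t-\bar\mu_t\|_\infty\leq\rho$.

\subsection{Screening, measurement, and update}

The screening statistic is the divergence of the value distribution from the smoothed estimate. Set
$$
C=\left\lfloor\frac{H}{(1-\eta)\Gamma}\right\rfloor+1,\qquad
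\Delta=\frac{\log(en|\Sigma|/\rho)}{n}.
$$
The tape supplies independent noises $\zeta_j\sim\Lap(6C\Delta/\varepsilon)$, $\zeta'_t\sim\Lap(12C\Delta/\varepsilon)$, and $\zeta''_{t,y}\sim\Lap(6C/\varepsilon)$. Algorithm~\ref{alg:main} gives the complete procedure.

\begin{algorithm}[t]
\caption{PMW-Capacity}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Initialize $(h_b)$ and set $j\leftarrow0$.
\FOR{$t=1,\ldots,k$}
\STATE Obtain $w_t$. Set $\mu_t\leftarrow\sm(w_t)$ and $P_t\leftarrow(q_t)_\#p$.
\IF{$j<C$ and $\KL(P_t\Vert\mu_t)+\zeta'_t\geq\Gamma-2\kappa+\zeta_j$}
\STATE For each $y$, let $n\widetilde w_t(y)$ be the integer in $[0,n]$ nearest to $nP_t(y)+\zeta''_{t,y}$.
\STATE Set $\widetilde P_t\leftarrow\sm(\widetilde w_t)$ and $f_t\leftarrow\widetilde P_t/\mu_t$.
\STATE Multiply each $h_b(x)$ by $f_t(q_t(x))$ and renormalize within each block.
\STATE Set $j\leftarrow j+1$ and release $A(\widetilde P_t)$.
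\ELSE
\STATE Release $A(\mu_t)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Privacy Analysis}
\label{sec:privacy}

We bound the sensitivity of the screening statistic and then compose the stages.

\begin{proposition}[Sensitivity]
\label{prop:sens}
For fixed $q_t$ and $\mu_t$, the statistic $\KL(P_t\Vert\mu_t)$ has sensitivity at most $\Delta$.
\end{proposition}

\begin{proof}
With counts $n_y=nP_t(y)$, the statistic is
$$
\frac1n\sum_y n_y\log n_y-\log n+\frac1n\sum_y n_y\log\frac1{\mu_t(y)}.
$$
Replacing a record raises one count and lowers another. The unit increments of $j\log j$ on $\{0,\ldots,n\}$ lie in $[0,1+\log n]$. By Lemma~\ref{lem:smooth}, $\log(1/\mu_t(y))$ lies in $[0,\log(|\Sigma|/\rho)]$. The total change is therefore at most $\Delta$.
\end{proof}

\begin{theorem}[Overall privacy]
\label{thm:privacy}
PMW-Capacity is $(\varepsilon,0)$-DP.
\end{theorem}

\begin{proof}
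It suffices to consider a deterministic analyst. Fix a history consisting of all screening reports and all rounded counts, including those of the inner instance. The history determines every query, hypothesis, and answer.

Screening, measurement, and the inner instance use independent noise. Hence the probability of the history is the product of the probabilities that each produces its part on the inputs that the history determines. On adjacent databases, each factor changes by at most $e^{\varepsilon/3}$. For screening, this follows from Propositions~\ref{prop:svt} and~\ref{prop:sens}. For measurement, there are at most $C$ Laplace releases of a count vector with $\ell_1$-sensitivity $2$. For the inner instance, it follows from the case $B=1$, in which this third factor is absent.
\end{proof}

\section{Potential Analysis}
\label{sec:potential}

We use a conditional form of the PMW potential~\cite{hardt2010},
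$$
\Phi=\sum_b p(b)\,\KL\big(p(\cdot\mid b)\,\Vert\,h_b\big).
$$
It is nonnegative and initially at most $H$.

\begin{lemma}[One-step progress]
\label{lem:progress}
If $\|w_t-\bar\mu_t\|_\infty\leq\rho$ and $\|\widetilde w_t-P_t\|_\infty\leq\rho$, an update in round $t$ decreases $\Phi$ by at least $\KL(P_t\Vert\mu_t)-2\kappa$.
\end{lemma}

\begin{proof}
Let $Z_b=\sum_xh_b(x)f_t(q_t(x))$. The decrease equals
$$
\sum_yP_t(y)\log\frac{\widetilde P_t(y)}{\mu_t(y)}-\sum_bp(b)\log Z_b .
$$
By Lemma~\ref{lem:smooth}, the first sum is at least $\KL(P_t\Vert\mu_t)-\kappa$. By Jensen's inequality and the same lemma, the second is at most
$$
\log\sum_y\bar\mu_t(y)\frac{\widetilde P_t(y)}{\mu_t(y)}\leq\kappa. \qedhere
$$
\end{proof}

\begin{theorem}[Achievability]
\label{thm:upper}
There are universal constants $c_1,c_2,c_3$ with the following property. Put $Y=\log(k/(\rho\beta))\log(n/\rho)$, and suppose that
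$$
n\geq
\begin{cases}
c_1(1+H)\,Y/(\varepsilon\rho^2), & B=1,\\
c_2\log|\calX|\,Y/(\varepsilon\rho^6), & B\geq2.
\end{cases}
$$
Then, for every adaptive analyst, all answers are valid with probability at least $1-\beta$. The mechanism is a $(C,0)$-mechanism if $B=1$. Otherwise it is a $(C,S)$-mechanism with
$$
S\leq c_3B\rho^{-3}\log|\calX|\log(n/\rho).
$$
\end{theorem}

\begin{proof}
At most $k(|\Sigma|+2)$ noise variables can be read. With probability at least $1-\beta/2$, each is at most $\log(2k(|\Sigma|+2)/\beta)$ times its scale in absolute value. We have $C=O((1+H)/\rho)$ and $|\Sigma|\leq1/\rho$. For large enough constants, this event therefore gives $|\zeta_j|,|\zeta'_t|\leq\kappa$ and $\|\widetilde w_t-P_t\|_\infty\leq\rho$.

Assume also that $\|w_t-\bar\mu_t\|_\infty\leq\rho$ for all $t$, which is automatic if $B=1$. Every update then has $\KL(P_t\Vert\mu_t)\geq\Gamma-4\kappa$. By Lemma~\ref{lem:progress}, it decreases $\Phi$ by at least $\Gamma-6\kappa=(1-\eta)\Gamma$. Hence $j$ never reaches $C$. Rounds without an update thus have $\KL(P_t\Vert\mu_t)<\Gamma$, and rounds with one have $\KL(P_t\Vert\widetilde P_t)\leq\kappa<\Gamma$. Lemma~\ref{lem:common} shows that all answers are valid. This proves the case $B=1$.

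Let $B\geq2$. By Theorem~\ref{thm:rates}(a), proved independently in Section~\ref{sec:rates}, the inner instance has rate $\psi(\rho)\geq\rho^2/2$. Its alphabet has $O(1/\rho)$ symbols, so its own parameter $\rho$ is $\Omega(\rho^3)$. The case $B=1$ applies to it and supplies the assumption on $w_t$ with probability at least $1-\beta/2$.

Finally, the inner state is determined by the list of its $O(\rho^{-2}\log B)$ updates. Each consists of a rounded query on $B$ points and $O(1/\rho)$ integers in $[0,n]$. This gives the bound on $S$.
\end{proof}

\section{Converse Analysis}
\label{sec:converse}

This section treats arbitrary mechanisms. Accurate answers must correlate with the query values of some record. Privacy forces the same correlation after that record is removed. The mechanism must then locate the missing record in $\calX$, and we show that each update contributes at most about $\Gamma$ nats to this search.

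\subsection{Hiding a Planted Row}

Consider $k$ independent finite random objects, called columns. Column $t$ determines entries $Y_{x,t}\in\Sigma$ for $N$ rows $x$, and $Y_x$ denotes row $x$.

\begin{definition}[Sketch]
A function $T$ of the columns is a $(C,L)$-sketch if it takes at most $2^L$ values and each value $\tau$ has a set $U(\tau)$ of at most $C$ columns with the following property. Whenever the columns in $U(\tau)$ are fixed, the event $T=\tau$ is a product set in the remaining columns.
\end{definition}

Under the \emph{null law}, the entries within each column are $2L$-wise independent with law $\mu$. Let $Q_1,\ldots,Q_k$ have the same support as $\mu$, and put $w_t=Q_t/\mu$. Assume that $\KL(Q_t\Vert\mu)\leq K$ and $|\log w_t|\leq\Lambda$. Write $Q=\prod_tQ_t$ and $w_U(y)=\prod_{t\in U}w_t(y_t)$.

Under the \emph{planted law}, a row $x^*$ is chosen uniformly, and the null law is reweighted by $w_{[k]}(Y_{x^*})$. We write $\E_0$ and $\E_1$ for the two expectations. For $\eta,\xi\in(0,1]$, define
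\begin{equation}
\label{eq:G}
\log G=(1+\eta)CK+\frac{2(1+\Lambda)}{\eta}\log\frac1\xi .
\end{equation}

\begin{lemma}[Likelihood truncation]
\label{lem:truncate}
If $|U|\leq C$, then $\Pr_{y\sim Q}[w_U(y)>G]\leq\xi$.
\end{lemma}

\begin{proof}
For $u\leq\Lambda$ we have $u^2\leq(2+\Lambda)(u-1+e^{-u})$. Indeed, $e^{-u}\geq1-u+u^2/2$ for $u\leq0$, and $e^{-u}\geq(2-u)/(2+u)$ for $u\geq0$. Take $u=\log w_t$ and use $\E_{Q_t}[1/w_t]=1$. This gives $\E_{Q_t}\log^2w_t\leq(2+\Lambda)K$.

Put $\ell=\log(1/\xi)$. By Proposition~\ref{prop:bernstein}, with probability at least $1-\xi$,
$$
\log w_U\leq CK+\sqrt{2(2+\Lambda)CK\ell}+\tfrac23\Lambda\ell .
$$
The square root is at most $\eta CK+(2+\Lambda)\ell/(2\eta)$, so the right side is at most $\log G$.
\end{proof}

\begin{lemma}[Hiding]
\label{lem:hide}
Let $T$ be a $(C,L)$-sketch, where $L\geq1$ is an integer, and suppose that
\begin{equation}
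\label{eq:N}
N\geq36\,G\,e^{2\Lambda}k^2L/\xi^3 .
\end{equation}
Then the planted law of $(T,Y_{x^*})$ is within total variation distance $4\xi$ of the product of the null law of $T$ with $Q$.
\end{lemma}

\begin{proof}
Let $\varphi(\tau,y)\in[0,1]$ be arbitrary. It suffices to prove
\begin{equation}
\label{eq:goal}
\E_1\varphi(T,Y_{x^*})\geq\E_0\E_{y\sim Q}\varphi(T,y)-4\xi .
\end{equation}
The left side equals $N^{-1}\sum_x\E_0[w_{[k]}(Y_x)\varphi(T,Y_x)]$. We work under the null law and put $r=2L$.

\emph{Step 1: conditioning.} Condition on $T=\tau$ and on the columns in $U=U(\tau)$. The other columns remain independent, and column $t$ is conditioned on an event $A_t$. Let $\nu_{t,x}$ be the resulting law of $Y_{x,t}$. Let $d_{t,x}$ be its total variation distance from $\mu$, with $d_{t,x}=0$ for $t\in U$. Put $e_x=e^\Lambda\sum_td_{t,x}$.

Let $\bar\varphi_\tau(y)$ be the average of $\varphi(\tau,y)$ when the coordinates outside $U$ are redrawn from $Q$. The conditional expectation of $w_{[k]}(Y_x)\varphi(\tau,Y_x)$ is
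$$
w_U(Y_x)\;\E_{y\sim Q}\Big[\varphi(\tau,Y_{x,U},y_{U^c})\prod_{t\notin U}\frac{\nu_{t,x}(y_t)}{\mu(y_t)}\Big].
$$
For nonnegative numbers, $\prod_ta_t\geq1-\sum_t(1-a_t)_+$. Moreover, $\E_{Q_t}(1-\nu_{t,x}/\mu)_+\leq e^\Lambda d_{t,x}$. The conditional expectation is therefore at least $w_U(Y_x)(\bar\varphi_\tau(Y_x)-e_x)_+$. Define
$$
f_\tau=w_U\,\mathbf 1\{w_U\leq G\}\,(\bar\varphi_\tau-\xi)_+\in[0,G].
$$
Averaging over rows and over the conditioning gives
\begin{equation}
\label{eq:split}
\E_1\varphi\geq\E_0\frac1N\sum_xf_T(Y_x)-\frac GN\,\E_0\#\{x:e_x>\xi\}.
\end{equation}

\emph{Step 2: few rows are disturbed.} Keep the conditioning and let $\pi=\prod_{t\notin U}\Pr_0[A_t]$. This is the probability of $T=\tau$ given the columns in $U$. For each $\tau$, the event $T=\tau$ contributes at most $1$ to $\E_0[1/\pi]$. Hence $\E_0[1/\pi]\leq2^L$, and Jensen's inequality gives $\E_0\pi^{-1/L}\leq2$.

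Fix $t\notin U$ and put $d^2=\sum_xd_{t,x}^2$. Choose sets $E_x\subseteq\Sigma$ with $\nu_{t,x}(E_x)-\mu(E_x)=d_{t,x}$. For a fresh null column, let
$$
V=\sum_xd_{t,x}\big(\mathbf 1\{Y_{x,t}\in E_x\}-\mu(E_x)\big).
$$
Then $\E[V\mid A_t]=d^2$. H\"older's inequality and Proposition~\ref{prop:bernstein} give $d^2\leq2\pi^{-1/r}(d\sqrt r+r)$. Solving this quadratic inequality yields $d^2\leq9r\pi^{-1/L}$.

Consequently, $\E_0\sum_{t,x}d_{t,x}^2\leq36kL$. By Cauchy--Schwarz, $\E_0\sum_xe_x^2\leq36e^{2\Lambda}k^2L$. By Markov's inequality and~\eqref{eq:N}, the last term of~\eqref{eq:split} is at most $\xi$.

\emph{Step 3: uniform importance sampling.} For fixed $\tau$, let $m_\tau=\E_0f_\tau(Y_x)$. Changing measure and applying Lemma~\ref{lem:truncate} gives
$$
\E_{y\sim Q}\varphi(\tau,y)-2\xi\leq m_\tau\leq1 .
$$
The rows are $r$-wise independent, and $\E_0f_\tau(Y_x)^2\leq G$. We bound the maximum over at most $2^L$ values of $\tau$ by the sum of $r$-th powers. Proposition~\ref{prop:bernstein} then gives
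$$
\E_0\max_\tau\Big|\frac1N\sum_xf_\tau(Y_x)-m_\tau\Big|\leq2\sqrt2\,(\sqrt b+b),
$$
where $b=Gr/N\leq\xi^3/18$. This is at most $\xi$. The first term on the right of~\eqref{eq:split} is thus at least $\E_0m_T-\xi$, and~\eqref{eq:goal} follows.
\end{proof}

\subsection{Lower Bound for Arbitrary Mechanisms}

\begin{definition}[Witness]
A witness at size $n$ consists of a number $c$ and distributions $P_0,P_1,\mu$ on $\Sigma$ with common support, where $\mu$ has dyadic rational entries. The empirical law $\widehat P$ of $n$ independent draws must satisfy
$$
\Pr_{P_0}[\hi(\widehat P)\leq c]\geq\tfrac{23}{24},\qquad
\Pr_{P_1}[\lo(\widehat P)>c]\geq\tfrac{23}{24}.
$$
Its parameters are $K=\max_i\KL(P_i\Vert\mu)$, any bound $\Lambda\geq\max_{i,y}|\log(P_i(y)/\mu(y))|$, and $J=\KL(P_0\Vert P_1)+\KL(P_1\Vert P_0)$.
\end{definition}

\begin{theorem}[Converse]
\label{thm:lower}
Let $n\geq2$ and $|\calX|\geq2n$, and fix a witness at size $n$. Put
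$$
k_0=\lfloor64n^2J\sinh^2\varepsilon\rfloor+1,\qquad
\ell=\log(128n)+\varepsilon+2\Lambda .
$$
Suppose that $k\geq k_0$ and $\delta\leq e^{-2\Lambda}/(32n)$. Then every weakly accurate $(\varepsilon,\delta)$-DP $(C,S)$-mechanism satisfies, for all $\eta\in(0,1]$,
$$
(1+\eta)CK\geq\log\frac{|\calX|}{S+2}-3\log k_0-\frac{6(1+\Lambda)\ell}{\eta}.
$$
\end{theorem}

\begin{proof}
We use only the first $k_0$ rounds and write $k=k_0$. Set $L=k(S+2)$, $N=|\calX|-n+1$, and $\xi=e^{-\ell}$. Define $G$ by~\eqref{eq:G}. We show that~\eqref{eq:N} leads to a contradiction.

\emph{The instance.} Embed $\calX$ in a finite field $\mathbb F$ of characteristic two. Take $\mathbb F$ large enough that some map $\chi:\mathbb F\to\Sigma$ sends the uniform law to $\mu$. Let $D=(x_1,\ldots,x_n)$ consist of uniformly random distinct records. Independently for each $t$, do the following:
\begin{enumerate}
\item Draw $\theta_t$ uniformly from $[0,1]$, and draw $y_{1,t},\ldots,y_{n,t}$ independently from $P_{\theta_t}$.
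\item Draw a uniform polynomial $g_t$ over $\mathbb F$ of degree less than $2L+n$, subject to $\chi(g_t(x_i))=y_{i,t}$ for all $i$.
\item Set $q_t=\chi\circ g_t$.
\end{enumerate}
The mechanism may be shown $g_t$ itself. Let $b_t=\mathbf 1\{\widehat a_t>c\}$, and define the scores
$$
Z_i=\sum_tb_t\,s_{\theta_t}(y_{i,t}),\qquad s_\theta=\frac{P_1-P_0}{P_\theta}.
$$
We have $|Z_i|\leq R$, where $R=ke^{2\Lambda}$.

\emph{Accuracy forces a large score.} Run the mechanism on $D$, and put $e_t(\theta)=\E[b_t\mid\theta_t=\theta]$. Weak accuracy and the witness property give $e_t(0)\leq3/8$ and $e_t(1)\geq5/8$. The input of the mechanism depends on $\theta_t$ only through $y_{1,t},\ldots,y_{n,t}$. Differentiating their product law gives
$$
e_t'(\theta)=\E\Big[b_t\sum_is_\theta(y_{i,t})\,\Big|\,\theta_t=\theta\Big].
$$
Integrating over $\theta$ and summing over $t$ yields $\sum_i\E Z_i\geq k/4$. Fix $i$ with $\E Z_i\geq k/(4n)$, and write $Z=Z_i$.

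\emph{A removed record is hidden.} Obtain $D'$ by replacing $x_i$ with a copy of another record of $D$. Run the mechanism on $D'$ with the same queries. Condition on $\omega$, on all $\theta_t$, and on $x_j$ and $g_t(x_j)$ for all $j\neq i$ and all $t$. This fixes $D'$.

The polynomials now form $k$ columns, whose rows are the $N$ remaining points of $\calX$. They follow the planted law with $x^*=x_i$ and $Q_t=P_{\theta_t}$. In the corresponding null law, $g_t$ is uniform subject to its $n-1$ fixed values, so its other values are $2L$-wise independent. The bounds $K$ and $\Lambda$ hold for $P_{\theta_t}$ by convexity.

Let $T$ list, for every round, the bit $b_t$, the register $M_t$, and whether the round is an update. It takes at most $2^L$ values. For a value $\tau$, let $U(\tau)$ be its update rounds. Given $\tau$ and the columns in $U(\tau)$, all stores are determined in order, since the store is unchanged in the other rounds. By induction on $t$, the event $T=\tau$ holds exactly when every round, started from these states, produces its entry of $\tau$. For $t\notin U(\tau)$, this is a condition on column $t$ alone. Hence $T$ is a $(C,L)$-sketch, and Lemma~\ref{lem:hide} applies.

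Let $\E'$ refer to the run on $D'$. Let $\E^\circ$ refer to the product law of Lemma~\ref{lem:hide}, averaged over the conditioning. Under it, the variables $s_{\theta_t}(y_{i,t})$ are conditionally centered, mutually independent, and independent of $T$. Also,
$$
\int_0^1\E_{P_\theta}s_\theta^2\,d\theta=\sum_y(P_1(y)-P_0(y))\log\frac{P_1(y)}{P_0(y)}=J .
$$
Thus $\E^\circ Z=0$ and $\E^\circ Z^2\leq kJ$. It follows that
$$
\E^\circ Z_+=\E^\circ Z_-\leq\tfrac12\sqrt{kJ},\qquad
|\E'Z_\pm-\E^\circ Z_\pm|\leq4\xi R .
$$

\emph{Privacy transfers the bound.} Once the instance is fixed, $Z_+$ and $Z_-$ are functions of the answers with values in $[0,R]$. Therefore
$$
\E Z_+\leq e^\varepsilon\E'Z_++\delta R,\qquad
\E Z_-\geq e^{-\varepsilon}\E'Z_--\delta R .
$$
Combining these bounds with the choices of $\delta$ and $\xi$ gives
\begin{align*}
\frac k{4n}\leq\E Z&\leq\sqrt{kJ}\sinh\varepsilon+(2\delta+8e^\varepsilon\xi)R\\
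&\leq\sqrt{kJ}\sinh\varepsilon+\frac k{8n}.
\end{align*}
Hence $k\leq64n^2J\sinh^2\varepsilon$, which contradicts $k=k_0$.

So~\eqref{eq:N} fails. Since $N\geq|\calX|/2$ and $\log72+2\Lambda\leq\ell$,
$$
\log G>\log\frac{|\calX|}{S+2}-3\log k_0-4\ell .
$$
Substituting~\eqref{eq:G} completes the proof.
\end{proof}

For a fixed witness, the hard queries are polynomials of degree $O(n^2(S+2))$ followed by a simple map. When $n$ and $S$ are polynomial in $\log|\calX|$, they have circuits of size polynomial in $\log|\calX|$.

\section{Derivation of the Variance-Dependent Rates}
\label{sec:rates}

This section proves Theorem~\ref{thm:rates}. For a pair with mean gap $a=m(P_1)-m(P_0)>0$, call $\sigma(P_0)/a$ and $\sigma(P_1)/a$ its \emph{normalized deviations}.

\begin{lemma}[Two-point comparison]
\label{lem:twopoint}
Let $Q_0,Q_1$ be supported on the same two points. If each normalized deviation of $(P_0,P_1)$ is at most the corresponding one of $(Q_0,Q_1)$, then $\Capa(P_0,P_1)\geq\Capa(Q_0,Q_1)$.
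\end{lemma}

\begin{proof}
For $0<\theta<1$, differentiation and Cauchy--Schwarz give
$$
-I''(\theta)=\sum_y\frac{(P_1(y)-P_0(y))^2}{P_\theta(y)}\geq\frac{a^2}{\sigma(P_\theta)^2},
$$
with equality for two-point pairs. Moreover,
$$
\sigma(P_\theta)^2=(1-\theta)\sigma(P_0)^2+\theta\sigma(P_1)^2+\theta(1-\theta)a^2 .
$$
The function $I$ of $(P_0,P_1)$ minus that of $(Q_0,Q_1)$ is therefore concave. It vanishes at $0$ and $1$, so it is nonnegative.
\end{proof}

\begin{lemma}[The Z-channel is extremal]
\label{lem:z}
Fix $\vartheta\in(0,\pi/2)$. For $0\leq\phi\leq\pi/2-\vartheta$, put $p_0=\sin^2\phi$ and $p_1=\sin^2(\phi+\vartheta)$. Then $\Capa(\Ber(p_0),\Ber(p_1))$ is minimized at $\phi=0$.
\end{lemma}

\begin{proof}
The capacity is continuous and invariant under $\phi\mapsto\pi/2-\vartheta-\phi$. It suffices to show that its derivative is nonnegative when $\phi>0$ and $p_0+p_1\leq1$.

Write $\mathrm{kl}$ for the binary divergence and $g(x)=\log(x/(1-x))$. Since $I''<0$, the maximizer $\theta$ of $I$ is unique and depends smoothly on $\phi$. Its mixture $\mu=(1-\theta)p_0+\theta p_1$ satisfies $\mathrm{kl}(p_0\Vert\mu)=\mathrm{kl}(p_1\Vert\mu)$. Put $l_i=|g(p_i)-g(\mu)|$. The derivative of the capacity is
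$$
2\theta l_1\sqrt{p_1(1-p_1)}-2(1-\theta)l_0\sqrt{p_0(1-p_0)} .
$$
Substitute $\theta=(\mu-p_0)/(p_1-p_0)$ and the identity
$$
|p_i-\mu|=2\sqrt{p_i(1-p_i)\mu(1-\mu)}\,\sinh(l_i/2).
$$
The derivative becomes a positive multiple of $l_1/\sinh(l_1/2)-l_0/\sinh(l_0/2)$. As $l/\sinh(l/2)$ is decreasing, it remains to prove $l_1\leq l_0$.

First, $\mu\leq1/2$. Otherwise $p_0\leq1-p_1<\mu$ and $p_1>1/2$, so
$$
\mathrm{kl}(p_0\Vert\mu)\geq\mathrm{kl}(1-p_1\Vert\mu)>\mathrm{kl}(p_1\Vert\mu).
$$
Next, with $V(x)=1/(4\cosh^2(x/2))$, the equality of the two divergences reads
$$
\int_0^{l_0}t\,V(g(\mu)-t)\,dt=\int_0^{l_1}t\,V(g(\mu)+t)\,dt .
$$
Since $g(\mu)\leq0$, the right integrand dominates the left one. Hence $l_1\leq l_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
(a) A conflicting pair has mean gap above $2\alpha$, and hence total variation distance above $2\alpha$. Let $u=(P_1-P_0)/(P_1+P_0)$. Under $P_{1/2}$, this distance is $\E|u|$, and $I(1/2)=\E\psi(u)$. Convexity gives $I(1/2)\geq\psi(2\alpha)$. The pairs $\Ber(1/2\pm\alpha')$ with $\alpha'\downarrow\alpha$ show equality.

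(b) A conflicting pair has both normalized deviations below $\sqrt v/(2\alpha)$. This is the normalized deviation of $\Ber((1\pm\alpha/s)/2)$, so Lemma~\ref{lem:twopoint} gives the inequality. On two points at distance $2s$, the symmetric pair with bias $u'>\alpha/s$ has mean gap $2su'>2\alpha$ and variances $s^2(1-u'^2)<v$. It conflicts, and we let $u'\downarrow\alpha/s$.

(c) A pair conflicts exactly when its mean gap is positive and its normalized deviations sum to less than $1/\lambda$. Take $\vartheta=\arctan\lambda$ in Lemma~\ref{lem:z}. Those pairs have mean gap $\sin(2\phi+\vartheta)\sin\vartheta$, and their standard deviations sum to $\sin(2\phi+\vartheta)\cos\vartheta$. Their normalized deviations thus sum to $1/\lambda$, and the first moves continuously from $0$ to $1/\lambda$ with $\phi$.

Every conflicting pair can therefore be compared with one of them by Lemma~\ref{lem:twopoint}. By Lemma~\ref{lem:z}, its capacity is at least that of $(\Ber(0),\Ber(z))$, where $z=\sin^2\vartheta$. On any two symbols of $\Sigma$, the pairs $(\Ber(0),\Ber(z'))$ with $z'\downarrow z$ conflict and show equality.

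For $(\Ber(0),\Ber(z))$, equating the two divergences from $\Ber(\mu)$ gives $\mu/(1-\mu)=z(1-z)^{(1-z)/z}$. The capacity is $-\log(1-\mu)$, as claimed.
\end{proof}

\section{Update--Memory Trade-off}
\label{sec:tradeoff}

We now combine the two bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eta\in(0,1/2]$, so that $\rho$ is a constant.

For the upper bound, take $\beta=1/3$. The size conditions of Theorem~\ref{thm:upper} eventually hold. Its register uses at most $B\cdot|\calX|^{o(1)}$ bits. Choose the largest $B\leq|\calX|$ that this bound permits, or $B=1$ if it permits none. Then $H=(1-\gamma+o(1))\log|\calX|$. Theorems~\ref{thm:privacy} and~\ref{thm:upper} give a strongly accurate pure-DP mechanism with at most $H/((1-\eta)\Gamma)+1$ updates.

For the lower bound, choose a conflicting pair with capacity below $\Gamma+\eta$, and a center $\mu$ from Proposition~\ref{prop:radius}. Mix all three distributions with a small amount of the uniform law on $\Sigma$. The divergences do not increase, by joint convexity. The pair still conflicts, by semicontinuity. Perturb $\mu$ to have dyadic entries, keeping $K\leq\Gamma+2\eta$.

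Choose $c$ strictly between $\hi(P_0)$ and $\lo(P_1)$. By semicontinuity and the law of large numbers, this is a witness for all large $n$. Its parameters are constants, so $k_0=O(n^2)$, and the hypotheses of Theorem~\ref{thm:lower} eventually hold. Hence
$$
(1+\eta)(\Gamma+2\eta)\,C^*\geq(1-\gamma-o(1))\log|\calX| .
$$
Letting $\eta\to0$ in both bounds proves the theorem.
\end{proof}

The converse also applies when the accuracy shrinks with $n$.

\begin{corollary}[Finite-size Bernstein bound]
\label{cor:finite}
Let $s=\sqrt{v+\alpha^2}$ and $u=\alpha/s\leq1/4$, and let $\Sigma$ contain two points at distance $2s$. Suppose that $\varepsilon,\eta\in(0,1]$, $\delta\leq1/(128n)$, $|\calX|\geq2n$,
$$
n\geq24/(\eta u)^2,\qquad k>1600(\varepsilon nu)^2 .
$$
Then every $(\varepsilon,\delta)$-DP $(C,S)$-mechanism that is weakly accurate for $\calR_{v,\alpha}$ satisfies
$$
C\geq\frac{\log\big(|\calX|/(S+2)\big)-O(\eta^{-1}\log n)}{(1+\eta)\,\psi((1+\eta)u)},
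$$
with a universal implied constant.
\end{corollary}

\begin{proof}
On the two points, let $\mu$ be uniform and let $P_0,P_1$ have biases $\mp u'$, where $u'=(1+\eta)u\leq1/2$. Let $c$ be the midpoint. By Chebyshev's inequality, the empirical bias is within less than $\eta u$ of its mean with probability at least $23/24$. The empirical variance is then below $v$, and the empirical mean is more than $\alpha$ from $c$ on the correct side.

This is a witness with $K=\psi(u')$, $\Lambda=\log2$, and $J=4u'\operatorname{artanh}u'\leq17.6u^2$. Since $\sinh^2\varepsilon\leq1.39\varepsilon^2$, we have $k\geq k_0$ and $k_0=O(n^2)$. Theorem~\ref{thm:lower} applies.
\end{proof}

Take $s=1/2$, which covers Boolean queries under $\calR_\alpha$. The Gaussian mechanism answers $\Omega((\varepsilon n\alpha)^2/\log(1/\delta))$ such queries with weak accuracy and no state~\cite{dwork2014}. Corollary~\ref{cor:finite} shows that $6400(\varepsilon n\alpha)^2$ queries are enough to force order $\log|\calX|/\alpha^2$ updates when $n,S\leq|\calX|^{o(1)}$. A smaller number of updates extends the reach of a mechanism by at most a factor $O(\log(1/\delta))$.

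\section{Discussion}
\label{sec:discussion}

This section relates the law to the variance-adaptive bounds that motivated it and records its scope.

\subsection{Bernstein Condition and Fast Update Regime}

With no register and small $\alpha/\sqrt v$, the optimal count for $\calR_{v,\alpha}$ is approximately $2v\log|\calX|/\alpha^2$. For $v=B_0\alpha$, this is approximately $2B_0\log|\calX|/\alpha$. Both regimes of~\cite{benstaali2026} thus have counterparts that no private mechanism can improve. Our variance is measured on the data, whereas the condition in~\cite{benstaali2026} concerns the hypothesis on updated rounds.

The initial divergence is also the correct numerator. Theorem~\ref{thm:upper} uses $H/((1-\eta)\Gamma)+1$ updates at most, for any prior. The converse needs accuracy only on databases of distinct records, whose divergence from the uniform prior is $\log(|\calX|/n)$.

\subsection{The Price of Unknown Variance}

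If a variance bound $v$ is announced and $\alpha=\lambda\sqrt v$, the rate is asymptotic to $\lambda^2/2$ as $\lambda\to0$. Meeting error $\lambda\sigma$ at all scales simultaneously has rate asymptotic to $\lambda^2/e$. Full adaptivity therefore multiplies the number of updates by $e/2$ in this limit, whatever the number of scales. The extremal query asks whether a rare subgroup is absent or has frequency about $\lambda^2$.

For $[0,1]$-valued queries, rounding to a grid of mesh $b$ moves the mean and the standard deviation by at most $b$. PMW-Capacity then has error at most $\lambda\sigma+(1+\lambda)b$, with a cutoff that does not depend on $b$.

\subsection{Scope}

The cutoff bounds the updates in every execution, as it does in PMW. We do not treat their expected number. The hard queries depend on the database, which the usual worst-case definition of accuracy permits, and structured workloads may need fewer updates. Finally, we have not optimized the database size in Theorem~\ref{thm:upper}, whose dependence on accuracy is worse than that of standard PMW. The lower bound applies equally to mechanisms with better sample complexity.

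\section{Conclusion}
\label{sec:conclusion}

This paper determined, to first order, how often a differentially private mechanism must change its state in order to go beyond quadratically many queries. Each update is worth $\Gamma$ nats, a register of $S$ bits is worth $\log(S+2)$ nats, and together they must account for $\log|\calX|$. A variant of PMW attains this bound. The dependence of update counts on variance is therefore a property of private query release itself, and multiplicative weights with the right prediction rule is optimal among all mechanisms.

\end{document}
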